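\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\scrA}{\mathscr{A}}
\newcommand{\scrK}{\mathscr{K}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\begin{document}

\title{Lower Bounds on the Representation Complexity of Approximately Antisymmetric Tensor Product Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
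\maketitle

\begin{abstract}
A nonzero tensor product function (TPF) of $N$ particles needs exponentially many terms to be exactly antisymmetric. Wang, Hu and Liu obtained the order $2^N/\sqrt N$, and a theorem of Han, Ju and Kim raises it to $e^N/\sqrt N$. Neither result tolerates a prescribed error, although computed wave functions are only approximately antisymmetric. We prove that there are absolute constants $c>0$ and $\gamma_0>2$ such that a TPF with a fraction $\omega$ of its squared norm in the antisymmetric subspace has at least $\omega\max\{\binom{N}{\lfloor N/2\rfloor},c\gamma_0^N\}$ terms. The factors are arbitrary square-integrable functions. Hence approximating any nonzero antisymmetric function, to any fixed relative error below one, takes exponentially more than $2^N$ terms. For Slater determinants we obtain the explicit base $(4/\pi)e^{\pi/2-1}=2.253\ldots$, and for relative errors below $e^{-10N}$ the base $e$. The proofs estimate trace norms of flattenings instead of their ranks.
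\end{abstract}

\section{Introduction}

Separation of variables is a standard remedy for the cost of high-dimensional problems. One looks for the solution among the tensor product functions (TPFs)
\begin{equation}\label{eq:tpf}
f=\sum_{i=1}^p\psi_{i1}\otimes\cdots\otimes\psi_{iN},\qquad \psi_{ij}\in\mathcal L^2(\Omega),\quad\Omega\subseteq\mathbb R^d,
\end{equation}
whose factors are expanded in a basis \cite{BM} or, in a tensor neural network (TNN), produced by subnetworks \cite{TNN}. The approach is efficient when $p$ is small.

For fermions the solution must be antisymmetric. Wang, Hu and Liu \cite{WHL} showed that a nonzero antisymmetric TPF has $p\ge\binom N{\lfloor N/2\rfloor}$. They restrict its coefficient tensor to $N$ basis functions, which leaves a multiple of the determinant tensor, and apply a bound of Derksen \cite{Der}. The best lower bound we have found in the literature for the rank of the complex determinant tensor is $N^N/N!\sim e^N/\sqrt{2\pi N}$. It is due to Han, Ju and Kim \cite{HJK}, who iterate the Koszul flattenings of \cite{LO}, and it also holds for border rank. For upper bounds see \cite{HGJ,JCK}.

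These results concern exact antisymmetry, or limits in which the error tends to zero. They leave open whether a short TPF can be antisymmetric up to an error of one percent, and the effect of such errors is raised as a question in \cite[Section 4]{WHL}. The reduction to the determinant does not answer it, because the selected $N$ basis functions may carry far less of the function than of the error. If the target is a Slater determinant, the Eckart--Young theorem gives $p\ge(1-\eps^2)\binom N{\lfloor N/2\rfloor}$ at relative error $\eps$, since the nonzero singular values of its central flattening are equal. For a general target, pairing can make them very uneven \cite{Yang}. Their distribution is the subject of conjectures of Carlen, Lieb and Reuvers \cite{CLR}. The estimates of \cite{Chr,Vis} separate a fixed number of particles from the others, and so give bounds that are polynomial in $N$. Flattening bounds that tolerate errors were recently proved for a different quantity, the Gaussian rank \cite{RS,WWLL}.

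\vskip 0.2cm
\textbf{Contributions.} Let $\omega(f)$ be the fraction of $\norm f^2$ that lies in the antisymmetric subspace. Our main result (Theorems \ref{the:binom} and \ref{the:main}) is that every nonzero TPF satisfies
\[
p\ \ge\ \omega(f)\,\max\Big\{\binom N{\lfloor N/2\rfloor},\ c\,\gamma_0^N\Big\}
\]
with absolute constants $c>0$ and $\gamma_0>2$. This removes the antisymmetry hypothesis from the theorem of \cite{WHL} and also increases its exponential rate. For the approximation of a Slater determinant we obtain the base $2.253\ldots$ (Theorem \ref{the:slater}). Finally, we extend the bound of \cite{HJK} to all TPFs that are antisymmetric up to a relative error $\eps$, in the form $p\ge(1-5N/\log(1/\eps))N^N/N!$ (Theorem \ref{the:small}). The gain over \cite{HJK} is the tolerance of errors; at zero error we do not improve their bound.

\vskip 0.2cm
\textbf{Organization.} Section \ref{sec:pre} sets up the flattenings. Section \ref{sec:main} proves the lower bounds and applies them to TNNs. Section \ref{sec:con} lists what remains open, and Appendix \ref{app} proves a rigidity lemma.

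\vskip 0.2cm
\textbf{Notations.} Throughout, $N\ge2$ and logarithms are natural. Tensors are bold capitals. For matrices, $\norm\cdot_1$ is the trace norm, $\norm\cdot_2$ the Frobenius norm, $\inner{F,G}=\Tr F^*G$ and $|F|=(F^*F)^{1/2}$. A norm without subscript is the $\mathcal L^2$ or Euclidean norm. A Gaussian vector or matrix has independent standard complex normal entries. The determinant tensor is $\bE=\sum_{\pi\in\mathcal S_N}\operatorname{sgn}(\pi)e_{\pi(1)}\otimes\cdots\otimes e_{\pi(N)}$.

\section{Preliminaries}\label{sec:pre}

This section reduces the problem to trace norms and introduces the matrices to which the reduction is applied.

\subsection{Tensor Product Functions and Antisymmetric Weight}

Let $\scrA=\frac1{N!}\sum_{\pi\in\mathcal S_N}\operatorname{sgn}(\pi)\pi$, where $\pi$ permutes the arguments of a function or the indices of a tensor. It is the orthogonal projection onto the antisymmetric subspace.

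\begin{Def}
For a nonzero TPF $f$, the rank $\rank(f)$ is the least $p$ in Eq.~\eqref{eq:tpf}, and the antisymmetric weight is $\omega(f):=\norm{\scrA f}^2/\norm f^2$.
\end{Def}

If $g\neq0$ is antisymmetric and $\norm{f-g}\le\eps\norm g$ with $\eps<1$, then $g$ is within distance $\eps\norm g$ of the line $\C f$. Hence
\begin{equation}\label{eq:overlap}
\omega(f)\ge\frac{|\inner{g,f}|^2}{\norm g^2\norm f^2}\ge1-\eps^2 .
\end{equation}

The factors in a shortest representation of $f$ span a space of some finite dimension $K$. An orthonormal basis of it identifies $f$ with a tensor $\bX\in\bigotimes^N\C^K$ that is a sum of $\rank(f)$ product tensors. This identification preserves norms and commutes with $\scrA$. None of our estimates depends on $K$.

\begin{lem}\label{lem:method}
Let $\Phi$ be a linear map, possibly random, from $\bigotimes^N\C^K$ to a space of matrices. Suppose that $\Phi$ sends product tensors to matrices of rank at most $r$, and that $\E\norm{\Phi(\bX)}_2^2\le s\norm\bX^2$ for all $\bX$. If $\bX$ is a sum of $p$ product tensors, then
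\[
\big(\E\norm{\Phi(\scrA\bX)}_1\big)^2\le p\,rs\,\norm\bX^2 .
\]
\end{lem}
\begin{proof}
Each $\pi\bX$ is a sum of $p$ product tensors, so $\norm{\Phi(\pi\bX)}_1\le\sqrt{pr}\,\norm{\Phi(\pi\bX)}_2$. Take expectations, average over $\pi$ and use the triangle inequality.
\end{proof}

\subsection{Koszul Maps}

Let $\Lambda(\C^K)=\bigoplus_k\Lambda^k$ be the exterior algebra, with the increasing wedge products of the $e_a$ as an orthonormal basis. Let $\theta_a$ be the adjoint of $\theta_a^*=e_a\wedge\cdot$. These real matrices satisfy
\begin{equation}\label{eq:car}
\theta_a\theta_b+\theta_b\theta_a=0,\qquad\theta_a^*\theta_b+\theta_b\theta_a^*=\delta_{ab},
\end{equation}
and $\sum_a\theta_a^*\theta_a=k$ on $\Lambda^k$. The relations \eqref{eq:car} and their adjoints are defining relations for the algebra of all matrices on $\Lambda(\C^K)$. We write $\theta(v)=\sum_av_a\theta_a$; its square is zero and its operator norm is $\norm v$. For $x\ne0$, the map $x\wedge\cdot:\Lambda^k\to\Lambda^{k+1}$ has rank $\binom{K-1}k$ and squared Frobenius norm $\binom{K-1}k\norm x^2$.

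\begin{lem}\label{lem:sl2}
The map $L=\sum_a\theta_a\otimes\theta_a^*:\Lambda^m\otimes\Lambda^k\to\Lambda^{m-1}\otimes\Lambda^{k+1}$ has singular values $\sqrt{(m-i)(k+1-i)}$, $0\le i\le\min\{m,k\}$, with multiplicities
\[
\binom K{m+k-i}\binom Ki-\binom K{m+k-i+1}\binom K{i-1}.
\]
For $m=k+1$ it is invertible and has trace norm $\frac12\binom{2K}{2k+1}$.
\end{lem}
\begin{proof}
Eq.~\eqref{eq:car} gives $L^*L-LL^*=m-k$ on $\Lambda^m\otimes\Lambda^k$. So $L^*$ and $L$ are the raising and lowering operators of a representation of $\mathfrak{sl}_2$ on the sum of these spaces with $m+k$ fixed. The multiplicity of spin $j=(m+k)/2-i$ is the difference of the dimensions of two consecutive weight spaces, which is the displayed number. In spin $j$ and at weight $\mu=(m-k)/2$, the lowering operator has singular value $\sqrt{(j+\mu)(j-\mu+1)}$. For $m=k+1$, summation by parts gives the trace norm $\sum_{i\le k}\binom K{2k+1-i}\binom Ki$, which is half of a Vandermonde sum.
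\end{proof}

We single out one case. Let $K=5$ and $\xi_j=e_j\wedge\cdot:\Lambda^2\to\Lambda^3$. By Lemma \ref{lem:sl2}, the nonzero singular values of the square matrix $\sum_{j=1}^5\theta_j\otimes\xi_j$ on $\Lambda(\C^5)\otimes\Lambda^2$ are $1,\sqrt2,\sqrt3,2,\sqrt6,3$, with multiplicities $75,90,20,24,10,1$. Thus
\begin{equation}\label{eq:kappa}
\kappa:=\frac1{32}\Big\|\sum_{j=1}^5\theta_j\otimes\xi_j\Big\|_1=\frac{126+90\sqrt2+20\sqrt3+10\sqrt6}{32}>9.76 .
\end{equation}

\subsection{Flattenings of Antisymmetric Tensors}

Let $\bY$ be a tensor of order $n$ over $\C^K$. Its entries may be matrices of a common size, in which case $\norm\bY^2$ is the sum of their squared Frobenius norms. Define the contraction $(\iota_v\bY)(a_2,\dots,a_n)=\sum_av_a\bY(a,a_2,\dots,a_n)$ and the flattenings
\begin{align*}
T_k(\bY)&=\frac1{\sqrt{k!(n-k)!}}\sum_{a_1,\dots,a_n}(e_{a_1}\wedge\cdots\wedge e_{a_k})(e_{a_{k+1}}\wedge\cdots\wedge e_{a_n})^\top\otimes\bY(a_1,\dots,a_n),\\
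T(\bY)&=2^{-n/2}\sum_{k=0}^n\binom nk^{1/2}T_k(\bY),\qquad\nu(\bY):=\norm{T(\bY)}_1 .
\end{align*}
The blocks $T_k(\bY)$ have mutually orthogonal domains and mutually orthogonal ranges. The wedge product of $k$ vectors, divided by $\sqrt{k!}$, defines a contraction on $\bigotimes^k\C^K$. Hence $\norm{T_k(\bY)}_2\le\norm\bY$ and $\norm{T(\bY)}_2\le\norm\bY$, with equality for antisymmetric $\bY$.

For antisymmetric $\bY$, expanding $\theta(v)$ on a wedge product gives
\begin{equation}\label{eq:level}
\theta(v)T_k(\bY)=\sqrt k\,T_{k-1}(\iota_v\bY),\qquad T_k(\bY)\theta(v)^\top=(-1)^k\sqrt{n-k}\,T_k(\iota_v\bY).
\end{equation}
Consequently, if $D$ acts on $\Lambda^l$ as $(-1)^{n-1-l}$, then
\begin{equation}\label{eq:fock}
\theta(v)T(\bY)=T(\bY)\theta(v)^\top D=\sqrt{n/2}\;T(\iota_v\bY).
\end{equation}

\section{Main results}\label{sec:main}

We first prove the binomial bound for arbitrary TPFs and then increase its exponential rate. Explicit rates and the application to TNNs follow.

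\subsection{Representation Complexity of Approximately Antisymmetric Tensor Product Functions}

An orbital cannot be occupied on both sides of a flattening. The next lemma turns this exclusion into an inequality between trace norms.

\begin{lem}\label{lem:pauli}
If matrices $A,T,C$ satisfy $ATC=0$, then
\[
(\norm{AT}_1+\norm{TC}_1)^2\le\norm T_1\big(\Tr A^*A|T^*|+\Tr CC^*|T|\big).
\]
\end{lem}
\begin{proof}
Take a singular value decomposition $T=USV^*$ and put $F=US^{1/2}$, $G=S^{1/2}V^*$. Let $P$ be the orthogonal projection onto $(\ker AF)^\perp$. Then $AF=AFP$, and $AFGC=0$ gives $GC=(1-P)GC$. Therefore
\[
\norm{AT}_1\le\norm{AF}_2\norm{PG}_2,\qquad\norm{TC}_1\le\norm{F(1-P)}_2\norm{GC}_2 .
\]
Since $\norm{PG}_2^2+\norm{F(1-P)}_2^2=\Tr S$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:trace}
An antisymmetric tensor $\bY$ of order $n$ satisfies $\norm{T_k(\bY)}_1\ge\binom nk^{1/2}\norm\bY$ for $0\le k\le n$. In particular, $\nu(\bY)\ge2^{n/2}\norm\bY$.
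\end{lem}
\begin{proof}
We use induction on $n$. The cases $k=0$ and $k=n$ are immediate. Otherwise, $\theta_aT_k(\bY)\theta_a^*=0$ by Eq.~\eqref{eq:level} and $\iota_{e_a}\iota_{e_a}\bY=0$. Apply Lemma \ref{lem:pauli} and sum over $a$:
\[
\sum_a\Big(\sqrt k\,\norm{T_{k-1}(\iota_{e_a}\bY)}_1+\sqrt{n-k}\,\norm{T_k(\iota_{e_a}\bY)}_1\Big)^2\le n\norm{T_k(\bY)}_1^2 .
\]
We have $\sqrt{k\binom{n-1}{k-1}}+\sqrt{(n-k)\binom{n-1}k}=\sqrt{n\binom nk}$ and $\sum_a\norm{\iota_{e_a}\bY}^2=\norm\bY^2$. By induction, the left side is at least $n\binom nk\norm\bY^2$.
\end{proof}

\begin{The}\label{the:binom}
Every nonzero TPF $f$ satisfies $\displaystyle\rank(f)\ge\omega(f)\binom N{\lfloor N/2\rfloor}$.
\end{The}
\begin{proof}
Use Lemma \ref{lem:method} with $\Phi=T_{\lfloor N/2\rfloor}$ and $r=s=1$, and Lemma \ref{lem:trace} with $\bY=\scrA\bX$.
\end{proof}

\begin{remark}
The case $\omega(f)=1$ is the main theorem of \cite{WHL}. Lemma \ref{lem:trace} says that Slater determinants minimize the R\'enyi entropy of order $1/2$ of every reduced density matrix. The corresponding statement for the von Neumann entropy, considered in \cite{CLR}, is stronger and is not needed here.
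\end{remark}

\subsection{Raising the Exponential Rate}

Let $\bY$ be antisymmetric of order $n\ge1$ and let $v$ be Gaussian. Apply Lemma \ref{lem:pauli} to Eq.~\eqref{eq:fock} and take expectations. This gives $2n\,\E\nu(\iota_v\bY)^2\le n\,\nu(\bY)^2$, and hence
\begin{equation}\label{eq:step}
\sqrt2\,\E\nu(\iota_v\bY)\le\nu(\bY).
\end{equation}
Each particle thus contributes a factor of at least $2$ to $\nu^2$. We show that whenever it contributes little more, a Koszul map yields an additional gain. The reason is that near equality forces the relations \eqref{eq:car} to hold approximately on the range of $T(\bY)$. The precise statement follows; its proof is in Appendix \ref{app}.

\begin{lem}\label{lem:rigid}
There is an absolute constant $\delta>0$ with the following property. Let $S$ be a positive definite matrix of trace one. Let $A(v),C(v)$ be square matrices, linear in $v\in\C^K$, such that
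\[
M(v):=A(v)S=SC(v),\qquad A(v)^2=0,\qquad\E\big[A(v)^*A(v)+C(v)C(v)^*\big]=1,
\]
where the expectation is over a Gaussian vector. If $2\E\norm{M(v)}_1\ge1-\delta$, then for independent Gaussian vectors $v_1,\dots,v_5$,
\[
\E\Big\|\sum_{j=1}^5M(v_j)\otimes\xi_j\Big\|_1\ge9.7 .
\]
\end{lem}

With independent Gaussian vectors $v_1,\dots,v_5$, define the random operation
\[
\scrK\bY:=\frac1{\sqrt{180}}\sum_{j=1}^5(\iota_{v_j}\bY)\otimes\xi_j ,
\]
where each entry of $\iota_{v_j}\bY$ is tensored with $\xi_j$. It lowers the order by one and preserves antisymmetry.

\begin{lem}\label{lem:gain}
There is an absolute constant $C_0$ such that every antisymmetric matrix-valued tensor $\bY$ of order $n\ge1$ satisfies
\begin{align}
\E\nu(\scrK\bY)&\ge1.02\,\nu(\bY)-C_0\big(\nu(\bY)-\sqrt2\,\E\nu(\iota_v\bY)\big),\label{eq:gain}\\
\E\nu(\scrK\bY)&\ge\tfrac14\sqrt2\,\E\nu(\iota_v\bY).\label{eq:loss}
\end{align}
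\end{lem}
\begin{proof}
Averaging over $v_2,\dots,v_5$ inside the norm gives $\E\nu(\scrK\bY)\ge\norm{\xi_1}_1\E\nu(\iota_v\bY)/\sqrt{180}$. As $\norm{\xi_1}_1=6$, Eq.~\eqref{eq:loss} follows.

For Eq.~\eqref{eq:gain}, assume $\nu(\bY)=1$. Combine reduced singular value decompositions of the blocks into $T(\bY)=USV^*$, with $S$ positive definite. Each column of $U$ has some exterior degree $k$, and the matching column of $V$ has degree $n-k$. By Eq.~\eqref{eq:fock}, the range of $U$ is invariant under $\theta(v)$. So $\theta(v)U=\sqrt n\,UA(v)$ with $A(v)$ linear in $v$ and $A(v)^2=0$. Put $C(v)=S^{-1}A(v)S$. Then Eq.~\eqref{eq:fock} also gives $V^*\theta(v)^\top D=\sqrt n\,C(v)V^*$. Hence $\E A^*A$ and $\E CC^*$ are diagonal, with entries $k/n$ and $(n-k)/n$. We are in the setting of Lemma \ref{lem:rigid}, and $T(\iota_v\bY)=\sqrt2\,UM(v)V^*$.

If $\sqrt2\,\E\nu(\iota_v\bY)\ge1-\delta$, that lemma gives $\E\nu(\scrK\bY)\ge9.7/\sqrt{90}>1.02$, and Eq.~\eqref{eq:gain} follows from Eq.~\eqref{eq:step}. Otherwise its right side is negative for $C_0=1.02/\delta$.
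\end{proof}

\begin{The}\label{the:main}
There are absolute constants $c>0$ and $\gamma_0>2$ such that every nonzero TPF $f$ satisfies
\[
\rank(f)\ge c\,\omega(f)\,\gamma_0^N .
\]
\end{The}
\begin{proof}
Let $\bX$ be the tensor of $f$. We may assume $\scrA\bX\ne0$ and put $\bY=\scrA\bX/\norm{\scrA\bX}$. For $i+m\le N$, let $\bY_{i,m}$ arise from $\bY$ by $i$ Gaussian contractions and $m$ applications of $\scrK$, all independent. By antisymmetry, the way these two kinds of operation are interleaved affects only the sign. Set
\[
\alpha(i,m)=2^{-(N-i)/2}\,\E\nu(\bY_{i,m}).
\]

Let $\Phi$ consist of $m$ independent applications of $\scrK$ followed by $T$. Every linear combination of the $\xi_j$ has rank at most $6$, and $\sum_j\norm{\xi_j}_2^2=30$. So Lemma \ref{lem:method} applies with $r=(N+1)6^m$ and $s=6^{-m}$, and yields
\begin{equation}\label{eq:alpha}
\rank(f)\ge\omega(f)\,\frac{2^N}{N+1}\,\alpha(0,m)^2 .
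\end{equation}
It remains to find an $m$ for which $\alpha(0,m)$ is exponentially large.

We begin with a crude bound. Let $\bY'$ be a scalar antisymmetric unit tensor of order $n$. The Hermitian form $v\mapsto\norm{\iota_v\bY'}^2$ has trace one, and its eigenvalues are at most $1/n$ by Eq.~\eqref{eq:level} with $k=n$. Thus $\E\norm{\iota_v\bY'}^2=1$ and $\E\norm{\iota_v\bY'}^4\le1+1/n$. H\"older's inequality gives $\E\norm{\iota_v\bY'}\ge\sqrt{n/(n+1)}$. Iterating and using Lemma \ref{lem:trace}, we get $\alpha(i,0)\ge(N+1)^{-1/2}$. By Eq.~\eqref{eq:loss}, $\alpha(i,m+1)\ge\alpha(i+1,m)/4$. Writing $\beta=\log\alpha$ and $\ell=\frac12\log(N+1)$, we conclude that
\begin{equation}\label{eq:crude}
\beta(i,m)\ge-\ell-2m .
\end{equation}

By Eq.~\eqref{eq:step}, $\Delta(i,m):=\beta(i,m)-\beta(i+1,m)$ is nonnegative. Lemma \ref{lem:gain} gives
\[
\frac{\alpha(i,m+1)}{\alpha(i,m)}\ge\max\Big\{1.02-C_0\Delta(i,m),\ \tfrac14e^{-\Delta(i,m)}\Big\}.
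\]
Use the first entry if $\Delta(i,m)\le1/(200C_0)$ and the second otherwise. With $C_1=1+400C_0$, both cases give
\begin{equation}\label{eq:incr}
\beta(i,m+1)-\beta(i,m)\ge0.01-C_1\Delta(i,m).
\end{equation}

Let $\eta=1/(400C_1)$, $i_0=\lfloor N/2\rfloor$, $m_0=\lfloor\eta i_0\rfloor$ and $B=\ell+\max_{m\le m_0}\beta(0,m)\ge0$. For each $m<m_0$, telescoping and Eq.~\eqref{eq:crude} give $\sum_{i<i_0}\Delta(i,m)\le B+2m_0$. Hence some $i<i_0$ satisfies $\sum_{m<m_0}\Delta(i,m)\le\eta(B+2m_0)$. Summing Eq.~\eqref{eq:incr} for this $i$, we obtain
\[
B\ge\ell+\beta(0,m_0)\ge\ell+\beta(i,m_0)\ge0.01\,m_0-\frac{B+2m_0}{400}.
\]
So $B\ge m_0/400$, and Eq.~\eqref{eq:alpha} gives $\rank(f)\ge\omega(f)2^Ne^{m_0/200}/(N+1)^2$. The theorem follows for any fixed $\gamma_0$ with $2<\gamma_0<2e^{\eta/400}$.
\end{proof}

Together with Eq.~\eqref{eq:overlap}, the two theorems bound the separation rank of every antisymmetric function, whether or not it is a TPF.

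\begin{cor}\label{cor:approx}
Let $g\in\mathcal L^2(\Omega^N)$ be nonzero and antisymmetric, and let $0\le\eps<1$. Every TPF $f$ with $\norm{f-g}\le\eps\norm g$ satisfies
\[
\rank(f)\ge(1-\eps^2)\max\Big\{\binom N{\lfloor N/2\rfloor},\ c\,\gamma_0^N\Big\}.
\]
\end{cor}

\subsection{Explicit Rates for Slater Determinants and for Small Errors}

In this subsection the exterior powers are those of $\C^N$. Fix integers $0\le h\le b$ with $h+b=N$, write $\xi^{(k)}(x)=x\wedge\cdot:\Lambda^k\to\Lambda^{k+1}$, and define a linear map on $\bigotimes^N\C^N$ by
\[
\Phi_h(x_1\otimes\cdots\otimes x_N)=(x_{b+1}\wedge\cdots\wedge x_N)(x_1\wedge\cdots\wedge x_h)^\top\otimes\bigotimes_{k=h}^{b-1}\xi^{(k)}(x_{N-k}).
\]
It satisfies the hypotheses of Lemma \ref{lem:method} with $r=\prod_{k=h}^{b-1}\binom{N-1}k$ and $s=(h!)^2r$.

Substitute $\bE(a_1,\dots,a_N)=\theta_{a_N}\cdots\theta_{a_1}(e_1\wedge\cdots\wedge e_N)$. The sum over the first $h$ indices produces $h!$ times a unitary map $H:\Lambda^h\to\Lambda^b$. The sum over the last $h$ indices produces $h!$ times the identity of $\Lambda^h$. Therefore
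\begin{equation}\label{eq:chain}
\Phi_h(\bE)=(h!)^2\,L_hL_{h+1}\cdots L_{b-1}H .
\end{equation}
Here $H$ acts on the first tensor factor. The map $L_k:\Lambda^{k+1}\otimes\Lambda^k\to\Lambda^k\otimes\Lambda^{k+1}$ is that of Lemma \ref{lem:sl2}, acting on the first factor and the factor with index $k$. For $h=0$, the flattening and its factorization are those of \cite[Theorem 4.2]{HJK}, where the invertibility of the $L_k$ is used. We use their singular values.

\begin{The}\label{the:slater}
Let $\gamma=(4/\pi)e^{\pi/2-1}=2.253\ldots$ and let $g$ be a Slater determinant with $\norm g=1$. Every nonzero TPF $f$ satisfies
\[
\rank(f)\ge\frac{|\inner{g,f}|^2}{\norm f^2}\cdot\frac{\gamma^N}{40\sqrt N}.
\]
In particular, $\norm{f-g}\le\eps<1$ implies $\rank(f)\ge(1-\eps^2)\gamma^N/(40\sqrt N)$.
\end{The}
\begin{proof}
Project every factor of $f$ orthogonally onto the span of the $N$ orbitals of $g$. This preserves $\inner{g,f}$ and increases neither the rank nor the norm. So we may take $K=N$ and $g=\bE/\sqrt{N!}$, and then $\scrA f=\inner{g,f}g$.

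Write $L_k=U_k|L_k|$ with $U_k$ unitary. Then
\[
\norm{L_h\cdots L_{b-1}}_1\ge\big|\Tr\big(U_{b-1}^*\cdots U_h^*L_h\cdots L_{b-1}\big)\big| .
\]
The partial trace of $|L_k|$ over $\Lambda^k$ commutes with the irreducible action of the unitary group on $\Lambda^{k+1}$. By Schur's lemma and Lemma \ref{lem:sl2}, it is the scalar $\frac12\binom{2N}{2k+1}/\binom N{k+1}$. In the trace above, the factor with index $h$ is touched only by $U_h^*L_h=|L_h|$, so it can be traced out. The same then applies to the indices $h+1,\dots,b-1$ in turn, and the remaining trace over $\Lambda^b$ is $\binom Nb$. Lemma \ref{lem:method} and Eq.~\eqref{eq:chain} now give
\begin{equation}\label{eq:product}
\rank(f)\ge\frac{|\inner{g,f}|^2}{\norm f^2}\cdot\frac{N!}{(b!)^2}\prod_{k=h}^{b-1}\rho_k^2,\qquad\rho_k=\frac{\binom{2N}{2k+1}}{2\binom N{k+1}\binom{N-1}k}.
\end{equation}

Put $u_n=4^{-n}\binom{2n}n$, $l=N-1-k$ and $\lambda=\pi N/4$. Expanding the factorials shows that $\rho_k=Nu_N/\big(2(l+1)u_{k+1}u_{l+1}\big)$. Wallis' inequalities $1/\sqrt{\pi(n+1/2)}\le u_n\le1/\sqrt{\pi n}$ then give
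\[
\rho_k^2\ge\frac{\lambda}{1+1/(2N)}\cdot\frac{k+1}{N-k}.
\]
The last fractions have product one over $h\le k<b$. Choose $b=\lfloor\lambda\rfloor$, which is at least $N/2$. Stirling's bounds give $\lambda^b/b!\ge e^{\lambda-2}/\sqrt N$ and $N!\ge\sqrt{2\pi N}(N/e)^N$. Hence
\[
\frac{N!}{(b!)^2}\prod_{k=h}^{b-1}\rho_k^2\ge e^{-1/2}\frac{N!}{\lambda^N}\Big(\frac{\lambda^b}{b!}\Big)^2\ge\frac{\sqrt{2\pi}}{e^{9/2}}\cdot\frac{\gamma^N}{\sqrt N}\ge\frac{\gamma^N}{40\sqrt N}.
\]
The second assertion follows from Eq.~\eqref{eq:overlap}.
\end{proof}

\begin{The}\label{the:small}
Let $f$ be a nonzero TPF with $\norm{f-\scrA f}\le\eps\norm{\scrA f}$, where $0<\eps<1$. Then
\[
\rank(f)\ge\Big(1-\frac{5N}{\log(1/\eps)}\Big)\frac{N^N}{N!}.
\]
\end{The}
\begin{proof}
We may assume $\log(1/\eps)>5N$. Let $\bX$ be the tensor of $f$ and let $G$ be a Gaussian $N\times K$ matrix. By Wick's formula, $\E\norm{G^{\otimes N}\bY}^2=\sum_\pi N^{\mathrm{cyc}(\pi)}\inner{\bY,\pi\bY}$, where $\mathrm{cyc}$ counts cycles. This equals $N!\norm\bY^2$ for antisymmetric $\bY$, and it is always at most $N(N+1)\cdots(2N-1)\norm\bY^2\le4^NN!\norm\bY^2$. Apply this to $\scrA\bX$ and $\bX-\scrA\bX$, noting that $G^{\otimes N}\scrA\bX$ is almost surely a nonzero multiple of $\bE$. For some $G$, a multiple $\bX'$ of $G^{\otimes N}\bX$ therefore satisfies $\norm{\bX'-\bE}^2\le4^N\eps^2N!$. It is a sum of $\rank(f)$ product tensors.

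The matrix $\Phi_0(\bE)$ is square of size $q=\prod_{k<N}\binom Nk=rN^N/N!$. The mean of its squared singular values $\sigma_j^2$ is $\bar\sigma^2=rN!/q=(N!)^2/N^N$. We show that few of them are much smaller than this mean.

Let $n_k=\min\{k+1,N-k\}$. By Lemma \ref{lem:sl2}, the singular values of $L_k$ are positive integers. For an integer $1\le t<n_k$, the fraction of them that exceed $t$ is
\[
\frac{\binom N{k+1+t}\binom N{k-t}}{\binom N{k+1}\binom Nk}=\prod_{j=1}^t\frac{k+1-j}{k+1+j}\cdot\frac{N-k-j}{N-k+j}\ge1-\frac{4t^2}{n_k}.
\]
So for every real $t>0$, the fraction not exceeding $t$ is at most $4t^2/n_k$. The mean of $\log(n_k/\sigma^2)$ over the singular values $\sigma$ of $L_k$ is thus at most $\int_0^\infty\min\{1,4e^{-u}\}\,du<3$. Also $\prod_kn_k\ge\prod_k\frac{(k+1)(N-k)}N=\bar\sigma^2$. Taking determinants in Eq.~\eqref{eq:chain}, we see that $\log(\sigma_j^2/\bar\sigma^2)$ has mean at least $-3N$. Its positive part has mean at most one, so its negative part has mean at most $4N$. Hence at most $4Nq/\log(1/\eps)$ of the $\sigma_j^2$ lie below $\eps\bar\sigma^2$.

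Since $\norm{\Phi_0(\bX'-\bE)}_2^2\le4^N\eps^2q\bar\sigma^2$, the Eckart--Young theorem gives
\[
r\cdot\rank(f)\ge\rank\Phi_0(\bX')\ge q\Big(1-\frac{4N}{\log(1/\eps)}-4^N\eps\Big).
\]
Finally, $4^N\eps\le\sqrt\eps\le1/\log(1/\eps)$ in the assumed range.
\end{proof}

\subsection{Representation Complexity of Approximately Antisymmetric Tensor Neural Networks}

A TNN with $p$ outputs per subnetwork is a TPF with $p$ terms. In the experiments of \cite[Appendix A]{WHL}, antisymmetry is promoted by a penalty term. Up to a positive factor and an additive constant, that term is
\[
\mathcal P(f)=\sum_{i<j}\Big(1+\frac{\inner{f,(i\,j)f}}{\norm f^2}\Big),
\]
where $(i\,j)$ exchanges two particles. It vanishes exactly when $f$ is antisymmetric.

\begin{cor}
Let $f\ne0$ be a TNN with $p$ terms and square-integrable factors. Whatever its depths, widths, activation functions and parameters,
\[
\mathcal P(f)\ge N\Bigg(1-\frac p{\max\big\{\binom N{\lfloor N/2\rfloor},\,c\gamma_0^N\big\}}\Bigg).
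\]
\end{cor}
\begin{proof}
The sum of all transpositions acts on an irreducible representation of $\mathcal S_N$ by the sum of the contents of its Young diagram. This number is $-\binom N2$ for the sign representation and at least $N-\binom N2$ for every other one. Hence $\mathcal P(f)\ge N(1-\omega(f))$, and Theorems \ref{the:binom} and \ref{the:main} apply.
\end{proof}

\begin{remark}
For $N=20$ and $p=50$, Theorem \ref{the:binom} gives $\omega(f)\le50/184756<2.8\times10^{-4}$. No choice of optimizer or penalty parameter can raise the antisymmetric weight above this value.
\end{remark}

\section{Conclusion and Discussion}\label{sec:con}

Allowing an error does not remove the exponential cost of antisymmetry for TPFs. At any fixed relative error below one, every nonzero antisymmetric function needs at least a constant times $\gamma_0^N$ terms, with $\gamma_0>2$. Even a TPF with $2^N$ terms has exponentially small antisymmetric weight. The bounds count product terms, so they do not limit ans\"atze that evaluate determinants directly.

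Two questions remain. The constant $\gamma_0$ produced by our proof is very close to $2$, and we have not computed it. We do not know whether the base $2.253\ldots$ holds for all antisymmetric targets. We also do not know whether the base $e$, which Theorem \ref{the:small} reaches at exponentially small error, persists at fixed error.

\appendix
\section{Proof of Lemma \ref{lem:rigid}}\label{app}

By Eq.~\eqref{eq:kappa}, it suffices to consider a sequence of instances, of arbitrary dimensions, with $\liminf\E\norm{M(v)}_1\ge1/2$, and to prove that
\begin{equation}\label{eq:goal}
\liminf\ \E\Big\|\sum_{j=1}^5M(v_j)\otimes\xi_j\Big\|_1\ge\kappa .
\end{equation}
We suppress the index of the sequence. Write $F\simeq_2G$ if $\E\norm{F-G}_2^2\to0$, and $F\simeq_1G$ if $\E\norm{F-G}_1\to0$. Two relations $\simeq_2$ between matrices with bounded $\E\norm\cdot_2^2$ can be multiplied to give a relation $\simeq_1$. A sequence of random matrices is called \emph{bounded} if the operator norms have a common deterministic bound. Polar factors are chosen measurably. We use the Powers--St{\o}rmer inequality \cite{PS}: $\norm{F^{1/2}-G^{1/2}}_2^2\le\norm{F-G}_1$ for positive semidefinite $F,G$.

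\vskip 0.2cm
\noindent\textbf{Step 1: a partial isometry.}
Put $R=S^{1/2}$, $X=A(v)R$ and $Z=RC(v)$. Then
\[
XZ=0,\qquad M=XR=RZ,\qquad\E(X^*X+ZZ^*)=S .
\]
Let $P$ be the orthogonal projection onto $(\ker X)^\perp$ and $Q=1-P$, so that $X=XP$ and $Z=QZ$. Let $V$ be unitary with $M=V|M|$. Both $\inner{VRP,X}$ and $\inner{QRV,Z}$ equal $\norm M_1$, and $\norm{RP}_2^2+\norm{QR}_2^2=1$. Hence
\[
\E\norm{X-VRP}_2^2+\E\norm{Z-QRV}_2^2=2-4\E\norm M_1\to0 .
\]
In particular, $F=RQR$ and $G=VRPRV^*$ satisfy $F\simeq_1MV^*\simeq_1G$. As $\Tr F+\Tr G=1$, the Powers--St{\o}rmer inequality gives
\[
\norm{QRVRP}_1=\norm{F^{1/2}G^{1/2}}_1\ge\Tr F^{1/2}G^{1/2}\ge\tfrac12(1-\norm{F-G}_1).
\]
Let $w=w(v)$ be the partial isometry in the polar decomposition of $QRVRP$. Then $w=QwP$, so $w^2=0$ and $\norm{Rw}_2^2+\norm{wR}_2^2\le1$. Both $\inner{Rw,VRP}$ and $\inner{wR,QRV}$ equal $\norm{QRVRP}_1$. Expanding squares as before, we obtain
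\begin{equation}\label{eq:w}
X\simeq_2VRP\simeq_2Rw,\qquad Z\simeq_2QRV\simeq_2wR .
\end{equation}
It follows that $\E(\norm{Rw}_2^2+\norm{wR}_2^2)\to1$. The projection $1-w^*w-ww^*$ therefore satisfies
\begin{equation}\label{eq:unit}
(1-w^*w-ww^*)R\simeq_20 .
\end{equation}
In this appendix, put $p=w^*w$ and $q=1-p$. Since $0\le P-p\le1-w^*w-ww^*$, we have $RP\simeq_2Rp$ and $QR\simeq_2qR$. Eq.~\eqref{eq:w} now gives
\begin{equation}\label{eq:two}
w^*Sw\simeq_1pSp,\qquad\norm{\E(pSp+qSq)-S}_1\to0 .
\end{equation}

\noindent\textbf{Step 2: moving $w$ across $R$.}
We claim that for every $\eta>0$ there are bounded sequences $B,B'$ with
\begin{equation}\label{eq:move}
\limsup\E\norm{wR-RB}_2^2\le\eta,\qquad\limsup\E\norm{Rw-B'R}_2^2\le\eta .
\end{equation}
Work in an orthonormal eigenbasis of $S$, with eigenvalues $s_i$. For $t>0$ and a matrix $Y$, define
\[
Y^{[t]}_{ij}=\frac{ts_j}{s_i+ts_j}Y_{ij},\qquad\mathscr M(Y)_{ij}=\frac{\sqrt{ts_is_j}}{s_i+ts_j}Y_{ij}.
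\]
The second multiplier is the inner product of $\sqrt{s_i}e^{-us_i}$ and $\sqrt{ts_j}e^{-uts_j}$ in $\mathcal L^2((0,\infty),du)$, and both functions have norm $1/\sqrt2$. So $\mathscr M$ has norm at most $1/2$ for the operator norm and for the Frobenius norm. Comparing entries gives
\[
RZ^{[t]}=\sqrt t\,\mathscr M(Z)R,\qquad wR-(wR)^{[t]}=t^{-1/2}R\,\mathscr M(w).
\]
The first identity implies $\E\norm{RZ^{[t]}}_1\le\sqrt t/2$.

For a fixed matrix $Y$, concavity of the trace of the square root and $\E X^*X\le S$ give $\E\norm{X(v)Y}_1\le\norm{RY}_1$. Thus $\E\norm{X(v)Z^{[t]}(v')}_1\le\sqrt t/2$ for an independent copy $v'$ of $v$. The expression $X(v)Z^{[t]}(v')$ is complex bilinear, and $\E v'_a=\E v'_av'_b=0$. Hence
\[
X(v)Z^{[t]}(v)=\E_{v'}\big[X(v+v')Z^{[t]}(v-v')\big].
\]
Since $(v\pm v')/\sqrt2$ are independent Gaussian vectors, $\E\norm{XZ^{[t]}}_1\le\sqrt t$.

By Eq.~\eqref{eq:w}, $Z^*\simeq_2V^*R-V^*RP\simeq_2V^*R-(V^*)^2X$. Therefore
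\[
\E\norm{Z^{[t]}}_2^2\le\E\inner{Z,Z^{[t]}}\le\E\norm{RZ^{[t]}}_1+\E\norm{XZ^{[t]}}_1+o(1)\le\tfrac32\sqrt t+o(1).
\]
As $(wR)^{[t]}\simeq_2Z^{[t]}$, the choice $B=t^{-1/2}\mathscr M(w)$ with small $t$ proves the first half of Eq.~\eqref{eq:move}. For the second half, repeat the argument with $(Z^*,X^*,V^*,Q,P,w^*)$ in place of $(X,Z,V,P,Q,w)$. The matrices $Z^*$ and $X^*$ are linear in the Gaussian vector $\bar v$.

\vskip 0.2cm
\noindent\textbf{Step 3: anticommutation relations.}
Call a bounded sequence $x$ \emph{null} if $xR\simeq_20$ and $Rx\simeq_20$. (This bookkeeping is modeled on Ocneanu's ultraproduct \cite{Oc}; no result about it is used.) Null sequences form a vector space closed under adjoints, and they satisfy $xS\simeq_10\simeq_1Sx$.

Fix $J\ge5$ and independent Gaussian vectors $v_1,\dots,v_J$. For a fixed unit vector $u\in\C^J$, the vector $\sum_ju_jv_j$ is Gaussian. So Steps 1 and 2 apply to $w_u:=w(\sum_ju_jv_j)$, and in particular to $w_j:=w(v_j)$. If $x$ is null, Eq.~\eqref{eq:move} gives $xw_uR\simeq_20$ and $Rw_ux\simeq_20$. Hence multiplication by $w_u$ or $w_u^*$, on either side, preserves null sequences.

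By Eq.~\eqref{eq:w} and the linearity of $X$ and $Z$, the difference $w_u-\sum_ju_jw_j$ is null. Moreover $w_u^2=0$, and $w_u^*w_u+w_uw_u^*-1$ is null by Eq.~\eqref{eq:unit}. Polarization in $u$ shows that $w_1,\dots,w_J$ satisfy the relations \eqref{eq:car} up to null sequences. Consequently, every polynomial identity among the $\theta_j,\theta_j^*$ on $\Lambda(\C^J)$ holds for the $w_j,w_j^*$ up to a null sequence. Such identities may be used on either side of $S$ in a relation $\simeq_1$.

\vskip 0.2cm
\noindent\textbf{Step 4: $w$ almost commutes with $S$.}
Let $p_j=w_j^*w_j$ and $q_j=1-p_j$. For $i\ne j$ and $|\zeta|=1$, apply the first relation of Eq.~\eqref{eq:two} to $w_u$ with $u=(e_i+\zeta e_j)/\sqrt2$. Multiplying by $p_iq_j$ on the left and by $q_ip_j$ on the right gives
\[
\tfrac\zeta2\,p_iq_jw_i^*Sw_jq_ip_j\simeq_1\tfrac14\,p_iq_j(1+\zeta w_i^*w_j)S(1+\zeta w_i^*w_j)q_ip_j .
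\]
Averaging over the cube roots of unity $\zeta$, we obtain
\begin{equation}\label{eq:swap}
p_iq_jSq_ip_j\simeq_10 .
\end{equation}

For $I\subseteq\{1,\dots,J\}$, let $\Pi_I$ be the product, in increasing order of $j$, of the $p_j$ with $j\in I$ and the $q_j$ with $j\notin I$. Up to null sequences, the $\Pi_I$ are orthogonal projections with sum one. Put $F_I=R\Pi_I$. Then $\sum_I\E\norm{F_I}_2^2\to1$, and Eq.~\eqref{eq:swap} gives $F_{I\cup i}^*F_{I\cup j}\simeq_10$ for distinct $i,j\notin I$. Using the second relation of Eq.~\eqref{eq:two} once for each index other than $j$, we get
\[
p_jSq_j\simeq_1\E\Big[\sum_{I\not\ni j}F_{I\cup j}^*F_I\ \Big|\ v_j\Big].
\]
Choose unitaries $V_{I,j}$ with $\norm{F_{I\cup j}^*F_I}_1=\inner{F_{I\cup j}V_{I,j},F_I}$. Summing over $j$ and applying the Cauchy--Schwarz inequality,
\begin{align*}
J\,\E\norm{pSq}_1&\le\E\sum_I\Big\langle\sum_{j\notin I}F_{I\cup j}V_{I,j},\,F_I\Big\rangle+o(1)\\
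&\le\Big(\E\sum_I\sum_{j\notin I}\norm{F_{I\cup j}}_2^2\Big)^{1/2}+o(1)\le\sqrt J+o(1).
\end{align*}
Here the cross terms are bounded by the norms $\norm{F_{I\cup i}^*F_{I\cup j}}_1$, whose expectations tend to zero. Since $J$ is arbitrary, $pSq\simeq_10$. Using $w=wp=qw$ and Eqs.~\eqref{eq:unit} and \eqref{eq:two}, we conclude that
\[
wS\simeq_1wpSp\simeq_1ww^*Sw\simeq_1qSw\simeq_1Sw .
\]

\noindent\textbf{Step 5: the trace norm.}
For $|\zeta|=1$, the matrix $\Gamma=\zeta w+\bar\zeta w^*+(1-w^*w-ww^*)$ is a self-adjoint unitary, and $\Gamma S\Gamma\simeq_1S$ by Step 4. The Powers--St{\o}rmer inequality gives $\Gamma R\Gamma\simeq_2R$. Taking $\zeta=1$ and $\zeta=\sqrt{-1}$ yields $wR\simeq_2Rw$. Hence $M=XR\simeq_1wS$.

Consider $x\mapsto\E\Tr(xS)$ on polynomials in $w_j,w_j^*$, $j\le5$. It sends $1$ to $1$. It tends to zero on null sequences and, by Step 4, on commutators. A traceless matrix is a sum of commutators. So by Step 3, the value on any fixed polynomial tends to $1/32$ times the trace of the same polynomial in the $\theta_j,\theta_j^*$ on $\Lambda(\C^5)$.

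Let $z=\sum_j\theta_j\otimes\xi_j$, with the $\xi_j$ regarded as $10\times10$ matrices, and write $z=W|z|$ with $W$ unitary. Express the entries of $W$, as a $10\times10$ block matrix, by polynomials in the $\theta_j,\theta_j^*$. Let $\tilde z$ and $\tilde W$ result from substituting $w_j$ for $\theta_j$. The blocks of $\tilde W^*\tilde W-1$ are null. Write $\tilde W=\hat W|\tilde W|$ with $\hat W$ unitary. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, we have $(\tilde W-\hat W)(R\otimes1)\simeq_20$. Therefore
\begin{align*}
\E\Big\|\sum_jM(v_j)\otimes\xi_j\Big\|_1&\ge\operatorname{Re}\E\Tr\big(\hat W^*\tilde z(S\otimes1)\big)-o(1)\\
&=\operatorname{Re}\E\Tr\big(\tilde W^*\tilde z(S\otimes1)\big)-o(1)\longrightarrow\tfrac1{32}\Tr W^*z=\kappa .
\end{align*}
This proves Eq.~\eqref{eq:goal} and the lemma. \qed

\end{document}
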